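# Flat weight space minimizes the capacities of real-constrained and complex perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the weights of a complex perceptron range over an arbitrary algebraic cone of complex dimension $N$, with or without the constraint that pre-activations be real. We prove that, as $N\to\infty$, flat space $\mathbb C^N$ has the smallest Gardner volumes, the smallest storage capacities, and the largest ratio of real-constrained to unconstrained capacity. This holds at every margin, with no assumption on degree, singularities or ambient dimension. At zero margin every cone satisfies $\alpha_c\ge4$, $\alpha_r\ge4/3$ and $\alpha_r/\alpha_c\le1/3$, and all three are equalities if the degree is $e^{o(N)}$. The proof exchanges patterns for random hyperplanes, which we control by Lelong's monotonicity theorem.

**AMS MSC Classifications (2020):** 82B44, 60D05, 32C30, 82C32

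## 1 Introduction

The weights of a structured complex-valued model seldom fill a linear space. Matrices of bounded rank, tensors of bounded border rank and the closures of polynomial network families are all algebraic cones. They are curved Kähler spaces, usually with singularities, and their dimension is the effective number of parameters.

Gracyk [9] compares the capacity $\alpha_c$ of a complex perceptron with its capacity $\alpha_r$ when the pre-activations must be real. He writes both Gardner volumes with the Kähler volume form and mentions Kähler manifolds as a possible setting, but computes only in flat space. This suggests a question. *At fixed dimension, can curving the weight space lower either capacity, or make the real constraint relatively cheaper?*

Counting parameters does not settle this. On a curved space the set of solutions can be nonconvex and disconnected. Real equations may also have no solution at all: the cone $x_1^2+\dots+x_{N+1}^2=0$ has real dimension $2N$, yet the $N+1$ equations $\operatorname{Im}x_j=0$ leave only the origin. We show that the answer is nevertheless no.

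**Our contributions.** We prove that

i. the flat free energy is a lower bound on every algebraic cone, including for hard margins and exactly real pre-activations;

ii. flat space minimizes $\alpha_c$ and $\alpha_r$ and maximizes $\Gamma=\alpha_r/\alpha_c$;

iii. at nonnegative margins, exceeding either flat capacity requires degree exponential in $N$.

The proof rests on one observation. The cost of imposing a random hyperplane equals the entropy term in the Parisi formula for the sphere. That formula is therefore a rate of exchange between patterns and hyperplanes, and we show that the rate applies on any weight space.

**Related work.** The flat real perceptron goes back to Cover [5] and Gardner [6]. Gardner's formula was proved for nonnegative margins by Shcherbina and Tirozzi [21]; see also Talagrand [23] and Stojnic [22]. The formula for general potentials was predicted by Györgyi and Reimann [11]. A recent preprint of OpenAI [18] proves it for bounded continuous potentials, with an upper bound adapted from Mourrat [17]. Its lower bound adds coordinates to the sphere and integrates along it, which cannot be done on a general variety. Our lower bound is independent of that one and contains it as the flat case.

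The closest geometric results are the waist inequality of Gromov [10] and its complex version by Klartag [15], who shows that flat spaces minimize the Gaussian measure of neighborhoods of holomorphic zero sets. Those theorems concern one Gaussian vector, whereas we impose order $N$ constraints at once. Gordon's inequality [8] handles many constraints on any set, but for nonconvex sets it bounds capacity only from above.

Several of our tools are borrowed. We compare increments as in Aizenman, Sims and Starr [1], with a Poisson number of patterns as in [18]. We use the Ghirlanda–Guerra identities [7] and Panchenko's ultrametricity theory [19]. The vanishing of imaginary overlaps is a form of Panchenko's symmetry of overlap matrices [20], for which we give a direct argument. Slicing by a second moment is classical [16]. Lemma 2 plays the role of Talagrand's estimate for adding a half-space [23, Chapter 8]. It is related to the Carbery–Wright inequality [3], and restricts to a random circle as Kane does in [14].

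## 2 Notations and conventions

A *weight space* is a set $X\subset\mathbb C^D$ of pure complex dimension $N\ge2$ defined by homogeneous polynomials. We consider sequences $X=(X_N)$, with $D=D_N$ arbitrary. The *flat* sequence is $X_N=\mathbb C^N$.

Let $\nu$ be the normalized volume on $X\cap\{|x|=1\}$. It is the law of $\Theta/|\Theta|$ under the normalized measure $e^{-\Theta^\dagger\Theta}\omega^N/N!$ on $X$. We fix the norm by setting $\Theta=\sqrt N x$, since otherwise a positive margin could be met by rescaling.

The patterns $z^\mu\sim\mathcal{CN}(0,I_D)$ are independent, and the pre-activations are $\Psi^\mu=x^\dagger z^\mu$. For a pattern $z$ we write $y(x)=\sqrt2\,x^\dagger z=y_1+iy_2$, a standard Gaussian vector of $\mathbb R^2$. The overlap of two unit vectors is $R=x^\dagger x'=r+i\eta$.

The variable $g$ is standard normal, with distribution function $\Phi$. For functions of Gaussian variables, $\Pi_\ell$ is the projection on Hermite degree $\ell$, $T_\sigma=\sum_\ell\sigma^\ell\Pi_\ell$, and $\|\cdot\|$ is the $L^2$ norm. Constants $c,C$ may change from line to line. "With high probability" refers to $N\to\infty$.

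## 3 Background

Fix an upper semicontinuous $w:\mathbb R\to[0,1]$ with $\mathbb Ew(g)>0$. The *hard margin* $\operatorname{Re}\Psi\ge\kappa$ corresponds to $w=\mathbf 1_{[k,\infty)}$ with $k=\sqrt2\kappa$. For $P=\lfloor\alpha N\rfloor$, the two Gardner volumes are
$$V_c=\int\prod_{\mu\le P}w(\sqrt2\operatorname{Re}\Psi^\mu)\,d\nu,\qquad V_r=\int\prod_{\mu\le P}w(\sqrt2\operatorname{Re}\Psi^\mu)\,\delta(\operatorname{Im}\Psi^\mu)\,d\nu .$$
For $V_r$ we take $\alpha<2$, since $2N$ random real equations almost surely have no unit solution. The delta functions are defined in Section 4.1.

The capacity $\alpha_c(X)$ is the supremum of those $\alpha$ for which, for some $L<\infty$, we have $V_c\ge e^{-LN}$ with high probability. We define $\alpha_r(X)$ in the same way from $V_r$. For a hard margin, positive volume implies by compactness that an exact solution exists.

An *order parameter* is a nondecreasing right-continuous step function $\zeta:[0,1]\to[0,1]$ that equals $1$ near $1$. Set $\varphi(1,y)=\log w(y)$. On an interval $[t,t')$ where $\zeta=m$, set
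$$\varphi(t,y)=\tfrac1m\log\mathbb E\exp\big(m\,\varphi(t',y+\sqrt{t'-t}\,g)\big),\tag{3.1}$$
read as a plain expectation if $m=0$. Define
$$\mathcal P(\zeta)=\varphi(0,0),\qquad \chi(t)=\int_t^1\zeta,\qquad \mathcal S(\zeta)=\frac12\int_0^1\Big(\frac1{\chi(t)}-\frac1{1-t}\Big)dt,$$
$$F(a)=\inf_\zeta\{a\mathcal P(\zeta)+\mathcal S(\zeta)\},\qquad a_*=\sup\{a\ge0:F(a)>-\infty\}.$$
The function $F$ is concave and nonincreasing with $F(0)=0$, so it is continuous on $(0,a_*)$. We use three known facts.

**(F1) Cascades** [19, Chapters 2 and 3]. Let $(r_{ab})$ be an exchangeable positive semidefinite array with unit diagonal. Suppose that
$$n\,\mathbb E[\phi K_{1,n+1}]=\mathbb E\phi\;\mathbb EK_{12}+\sum_{l=2}^n\mathbb E[\phi K_{1l}]\tag{3.2}$$
for $K=r^p$, all $p\ge1$, all $n\ge2$ and all continuous functions $\phi$ of $(r_{ab})_{a,b\le n}$. Then the array is nonnegative and ultrametric. Rounding its off-diagonal entries down to a finite grid gives the overlap array of a Ruelle cascade. Let $v_\gamma$ be the weights of that cascade and $\zeta$ the distribution function of its overlap. If $Z$ is a Gaussian field with the overlaps as covariance, then $\mathbb E\log\sum_\gamma v_\gamma e^{u(Z(\gamma))}$ is computed by the recursion (3.1), started from $u$ at the largest overlap.

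**(F2) Control** [2]. Let $\log w$ be smooth and bounded with bounded derivatives, and let $B$ be a Brownian motion. For every progressively measurable $U$ with $\mathbb E\int\zeta U^2<\infty$, Itô's formula gives
$$\mathcal P(\zeta)\ge\mathbb E\Big[\log w\Big(B_1+\int_0^1\zeta U\,dt\Big)-\frac12\int_0^1\zeta U^2dt\Big].$$

**(F3) Upper bound on the real sphere** [18, main theorem]. Let $\log w$ be bounded and continuous, let $g^\mu$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $P/n\to a$. For every $\zeta$ and $\varepsilon>0$, with high probability,
$$\frac1n\log\int_{S^{n-1}}\prod_{\mu\le P}w(g^\mu\cdot x)\,dx\le a\mathcal P(\zeta)+\mathcal S(\zeta)+\varepsilon,$$
where $dx$ is the uniform probability measure. We use (F3) only in Theorem 1(iii).

## 4 Main result

Put
$$F_c(\alpha)=2F\Big(\frac\alpha2\Big),\qquad F_r(\alpha)=(2-\alpha)F\Big(\frac{\alpha}{2-\alpha}\Big)-\frac\alpha2\log\pi,\qquad \alpha_c^*=2a_*,\qquad\alpha_r^*=\frac{2a_*}{1+a_*},$$
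with $\alpha_r^*=2$ if $a_*=\infty$.

**Theorem 1.** *Let $X$ be any sequence of weight spaces, and let $\bullet$ stand for $c$ or $r$.*

*(i) If $0<\alpha<\alpha_\bullet^*$ and $\varepsilon>0$, then with high probability*
$$\frac1N\log V_\bullet\ge F_\bullet(\alpha)-\varepsilon .$$

*(ii) We have $\alpha_c(X)\ge(1+a_*)\,\alpha_r(X)$.*

*(iii) On flat space, $N^{-1}\log V_\bullet$ tends in probability to $F_\bullet(\alpha)$ if $0<\alpha<\alpha_\bullet^*$, and to $-\infty$ if $\alpha>\alpha^*_\bullet$.*

*Consequently, when $0<a_*<\infty$,*
$$\alpha_c(X)\ge\alpha_c(\mathrm{flat}),\qquad\alpha_r(X)\ge\alpha_r(\mathrm{flat}),\qquad\Gamma(X)\le\Gamma(\mathrm{flat})=\frac1{1+a_*}.$$

Every hard margin has $0<a_*<\infty$. Positivity follows from Proposition 2 below and monotonicity in $w$. Finiteness follows from part (i) and Theorem 2.

### 4.1 Subsidiary results

For $0<\tau<1$ let $\Delta_\tau(u)=\tau^{-1/2}e^{-(1-\tau)u^2/2\tau}$. This is the density of $\mathcal N(0,\tau)$ with respect to $\mathcal N(0,1)$, and it tends to $\sqrt{2\pi}\,\delta$ as $\tau\to0$. We use three types of constraint.

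| Type $j$ | Factor $f_j(y)$ | Value $\mathcal P_j$ |
|---|---|---|
| 1, complex pattern | $w(y_1)$ | $\mathcal P$ |
| 2, real-constrained pattern | $w(y_1)\Delta_\tau(y_2)$ | $\mathcal P-\mathcal S$ |
| 3, hyperplane | $\Delta_\tau(y_2)$ | $-\mathcal S$ |

For $\mathbf n=(n_1,n_2,n_3)$, let $V_\tau(\mathbf n)$ be the $\nu$-integral of a product of $n_j$ factors of each type $j$, all with independent patterns. If $n_2+n_3<2N-2$, it has an $L^2$ limit $V(\mathbf n)$ as $\tau\to0$ (Appendix B.1). Thus
$$V_c=V(P,0,0),\qquad V_r=\pi^{-P/2}V(0,P,0).$$

**Proposition 1 (exchange of constraints).** *Let $\mathbf n/N\to\mathbf a$ and $\mathbf n'/N\to\mathbf a'$, with $a_2+a_3<2$ and $a_2'+a_3'<2$. Put $\mathbf b=\mathbf a'-\mathbf a$, and suppose that for some $m\in\mathbb R$*
$$\sum_jb_j\mathcal P_j(\zeta)\ge m\quad\text{for every order parameter }\zeta.\tag{4.1}$$
*Then for all $v\in\mathbb R$ and $\varepsilon>0$,*
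$$\mathbb P\big(V(\mathbf n')\ge e^{N(v+m-\varepsilon)}\big)\ge\mathbb P\big(V(\mathbf n)\ge e^{Nv}\big)-o(1).$$

Four lemmas support the argument. The first is the only place where Theorem 1 uses the geometry of $X$.

**Lemma 1.** *For every unit vector $x'\in\mathbb C^D$ and $0\le u\le1$, we have $\nu\{x:1-|x^\dagger x'|^2\le u\}\le u^{N-1}$.*

The second turns a second moment estimate into a bound that holds with high probability.

**Lemma 2.** *Let $Y\ge0$ be a function of a finite or countable standard Gaussian sequence, with $\mathbb EY\ge a>0$. Suppose that $0<\rho<1$ and $\|\Pi_{\ge\ell}Y\|^2\le A\rho^\ell+e^{-K}$ for all $\ell\ge0$. Then*
$$\mathbb P(Y\le e^{-t})\le Ce^{-c\sqrt t}\qquad(0\le t\le K),$$
*where $c,C>0$ depend only on $a,A,\rho$.*

The third says that every weight space survives almost $2N$ random real hyperplanes.

**Lemma 3.** *If $n/N\to d<2$ and $\varepsilon>0$, then $V(0,0,n)\ge e^{-\varepsilon N}$ with high probability.*

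The fourth evaluates one added constraint. Call a probability measure $G$ on the unit sphere of $\mathbb C^D$ *$(\rho,K)$-diffuse* if
$$\iint\frac{\mathbf 1\{|R|>\rho\}}{1-|R|}\,dG\,dG\le e^{-K}.$$
Let $h_0,h_1,\dots$ be independent centered real Gaussian fields on the sphere. The covariance of $h_0$ is $|R|^2$, and that of $h_p$ is $r^p$ for $p\ge1$. With $s=\log N$ and independent $u_p$ uniform on $[1,2]$, put
$$h=s\sum_{p\ge0}2^{-p}u_ph_p .$$
Let $\langle\cdot\rangle$ denote the average over independent samples from $G^h\propto e^hG$. For a new pattern, set $Y_j=\langle f_j(y(x))\rangle$ and $L_j=\log\max(Y_j,e^{-N})$.

**Lemma 4.** *Fix $0<\rho<1$, let $\tau=\tau_N\to0$, and assume (4.1). Uniformly over $D$ and over $(\rho,3N)$-diffuse $G$,*
$$\mathbb EL_j^2\le C,\qquad\mathbb P(Y_j<e^{-N})=o(1/N),\qquad\sum_jb_j\,\mathbb EL_j\ge m-o(1).$$

### 4.2 Analysis and closed forms of main result

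Replica symmetry need not hold on a curved space, so Theorem 1 takes the infimum over all order parameters. At nonnegative margins this infimum is Gardner's expression. Let $c_\kappa=\mathbb E(\sqrt2\kappa+g)_+^2$.

**Proposition 2.** *For a hard margin $\kappa\ge0$ we have $a_*=1/c_\kappa$. For $0<a<a_*$,*
$$F(a)=\min_{0\le q<1}\Big\{a\,\mathbb E\log\Phi\Big(\frac{\sqrt q\,g-\sqrt2\kappa}{\sqrt{1-q}}\Big)+\frac{q}{2(1-q)}+\frac12\log(1-q)\Big\}.$$

For $\kappa\ge0$, every sequence of weight spaces therefore satisfies
$$\alpha_c\ge\frac2{c_\kappa},\qquad\alpha_r\ge\frac2{1+c_\kappa},\qquad\Gamma\le\frac{c_\kappa}{1+c_\kappa}.\tag{4.2}$$
Since $c_0=1/2$, these bounds are $4$, $4/3$ and $1/3$ at zero margin.

### 4.3 Additional discussion of main result

The degree limits how much a curved space can gain.

**Theorem 2.** *Fix a hard margin $\kappa\in\mathbb R$ and let $\lambda=\limsup N^{-1}\log\deg X_N$. If $\alpha>2(1+\sqrt\lambda)^2/c_\kappa$, then with high probability no unit $x\in X$ satisfies all $P$ margin constraints. Hence for $\kappa\ge0$,*
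$$1\le\frac{\alpha_r(X)}{\alpha_r^*}\le\frac{\alpha_c(X)}{\alpha_c^*}\le(1+\sqrt\lambda)^2 .$$
*In particular, (4.2) holds with equality whenever $\deg X_N=e^{o(N)}$.*

Some condition on the degree is needed. Take a union of $\lceil e^{\lambda N}\rceil$ mutually orthogonal $N$-dimensional subspaces, and put $p=\Phi(-\sqrt2\kappa)$. The components have independent volumes $V_c\in[0,1]$ of mean $p^P$, so each exceeds $p^P/2$ with probability at least $p^P/2$. It follows that $\alpha_c\ge\lambda/\log(1/p)$. Since $\alpha_r\le2$, the ratio $\Gamma$ can be arbitrarily small.

The expression for $\Gamma$ in [9] assumes an exchange of limits and a particular form for a branching coefficient. We do not use it, and we do not claim that it agrees with (4.2).

## 5 Conclusions and limitations

Dimension alone guarantees the flat capacities, and the real constraint is relatively cheapest on flat space. Parts (i) and (ii) of Theorem 1 hold for any measures that satisfy Lemma 1.

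The patterns must be isotropic Gaussian in the ambient space, so the results do not cover polynomial features of low-dimensional inputs. We obtain no rate of convergence and say nothing exactly at the thresholds. Theorem 1(iii) relies on the preprint [18] for general $w$. For hard margins $\kappa\ge0$, the published Gardner formula [23, Chapter 8] can replace it. We do not claim that the upper bound in Theorem 2 is sharp for $\lambda>0$.

## Appendix A. Proof of Theorem 1

### A.1 Part I: arbitrary weight spaces

*Proof of (i).* Take $d<2$ close to $2$ and $\mathbf n=(0,0,\lfloor dN\rfloor)$. By Lemma 3, $V(\mathbf n)\ge e^{-\varepsilon N}$ with high probability. Apply Proposition 1 with $v=-\varepsilon$.

For $\mathbf n'=(P,0,0)$, the left side of (4.1) is
$$\alpha\mathcal P+d\mathcal S\ge d\,F(\alpha/d).$$
For $\mathbf n'=(0,P,0)$, it is
$$\alpha\mathcal P+(d-\alpha)\mathcal S\ge(d-\alpha)F\big(\alpha/(d-\alpha)\big).$$
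In each case the assumption on $\alpha$ puts the argument of $F$ in $(0,a_*)$ for $d$ near $2$. Let $d\uparrow2$ and use the continuity of $F$. The factor $\pi^{-P/2}$ gives the last term of $F_r$. $\square$

*Proof of (ii).* Suppose that $V_r\ge e^{-LN}$ with high probability at some $\alpha<2$. Take $a\ge0$ with $F(a)>-\infty$. Apply Proposition 1 with $\mathbf a=(0,\alpha,0)$ and $\mathbf a'=((1+a)\alpha,0,0)$. Condition (4.1) holds because
$$(1+a)\alpha\mathcal P-\alpha(\mathcal P-\mathcal S)=\alpha(a\mathcal P+\mathcal S)\ge\alpha F(a).$$
Hence $\alpha_c(X)\ge(1+a)\alpha$. Take the supremum over $a$ and $\alpha$. $\square$

### A.2 Part II: flat space

*Proof of (iii).* By (i), only upper bounds are needed. Choose continuous $w_i\downarrow w$ with $1/i\le w_i\le1$. For each $\zeta$, monotone convergence gives $\mathcal P_{w_i}(\zeta)\downarrow\mathcal P_w(\zeta)$. The forms $y_1$ are standard Gaussian linear forms on $\mathbb R^{2N}$. So (F3), applied to $w_i$, gives $\mathbb P(V_c\ge e^{Nv})\to0$ for every $v>F_c(\alpha)$.

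Next consider $V(P,0,P)$. As $\tau\to0$, the product of the hyperplane factors with $\nu$ converges weakly, almost surely. The limit is $V(0,0,P)$ times the uniform probability measure on the unit sphere of the common kernel. That kernel has real dimension $2N-P$ and is independent of the other patterns. Also $\mathbb EV(0,0,P)=1$. Markov's inequality and (F3), again applied to $w_i$, give
$$\mathbb P\big(V(P,0,P)\ge e^{Nv}\big)\to0\qquad\text{for }v>(2-\alpha)F\big(\alpha/(2-\alpha)\big).$$
Finally, $\mathcal P_1-\mathcal P_2+\mathcal P_3=0$. Proposition 1 with $\mathbf n=(0,P,0)$, $\mathbf n'=(P,0,P)$ and $m=0$ transfers this bound to $V(0,P,0)$. $\square$

## Appendix B. Additional proofs

### B.1 Lemma 1 and second moments

*Proof of Lemma 1.* Let $n=N-1$, and let $M\subset\mathbb{CP}^{D-1}$ be the projectivization of $X$. The image of $\nu$ in $M$ is the normalized Fubini–Study volume. In the affine chart $\xi$ centered at $x'$,
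$$1-|x^\dagger x'|^2=\frac{|\xi|^2}{1+|\xi|^2},\qquad\omega_{FS}=dd^c\log(1+|\xi|^2).$$
On the sphere $|\xi|=t$, the forms $d^c\log(1+|\xi|^2)$ and $\omega_{FS}$ restrict to $d^c|\xi|^2/(1+t^2)$ and $dd^c|\xi|^2/(1+t^2)$. Stokes' theorem on analytic sets gives, for almost every $t$,
$$\int_{M\cap\{|\xi|<t\}}\omega_{FS}^n=\Big(\frac{t^2}{1+t^2}\Big)^n\Lambda(t),\qquad\Lambda(t)=t^{-2n}\int_{M\cap\{|\xi|<t\}}(dd^c|\xi|^2)^n .$$
Lelong's theorem [4, §15.1] states that $\Lambda$ is nondecreasing. Letting $t\to\infty$ in the identity shows that $\Lambda\le\int_M\omega_{FS}^n$. Divide by this total volume and put $u=t^2/(1+t^2)$. The remaining values of $u$ follow by monotonicity. $\square$

Integrating Lemma 1 gives, for $0\le p<N-1$ and $0\le\rho<1$,
$$\iint_{|R|\ge\rho}(1-|R|^2)^{-p}\,d\nu\,d\nu\le\frac{N-1}{N-1-p}\,(1-\rho^2)^{N-1-p}.\tag{B.1}$$

For standard normals $g,g'$ with correlation $r$, Gaussian integration gives
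$$\mathbb E\,\Delta_\tau(g)\Delta_{\tau'}(g')=\big(1-(1-\tau)(1-\tau')r^2\big)^{-1/2},\qquad T_\sigma\Delta_\tau=\Delta_{1-\sigma^2(1-\tau)}.\tag{B.2}$$
The Taylor coefficients of $(1-r^2)^{-1/2}$ lie in $[0,1]$. So $\Pi_\ell\Delta_\tau$ is $(1-\tau)^{\ell/2}$ times a fixed polynomial of norm at most $1$. Since $\sum_i\|\Pi_iw\|^2\le1$, all three types satisfy $\|\Pi_\ell f_j\|\le1$.

The cross-covariance of $y(x)$ and $y(x')$ is $|R|$ times a rotation of $\mathbb R^2$. Mehler's formula therefore gives
$$\big|\mathbb E\,\Pi_\ell f_j(y(x))\,\Pi_\ell f_j(y(x'))\big|\le|R|^\ell,\tag{B.3}$$
also when the two factors have different values of $\tau$.

Write $\mathbb EV_\tau(\mathbf n)V_{\tau'}(\mathbf n)$ as an integral over $(x,x')$. By (B.3), the integrand converges on $\{|R|<1\}$ as $\tau,\tau'\to0$. By (B.2) and $w\le1$, it is at most $(1-|R|^2)^{-(n_2+n_3)/2}$. If $n_2+n_3<2N-2$, then (B.1) and dominated convergence show that $V_\tau(\mathbf n)$ is Cauchy in $L^2$.

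### B.2 Proof of Lemma 2

Let $\Omega=\{\rho^{1/4}<|\xi|<\rho^{-1/4}\}\subset\mathbb C$, and let $\mathbb T$ be the unit circle with its uniform probability measure. We first recall a standard estimate:
$$u\le0\text{ subharmonic on }\Omega,\quad\max_{\mathbb T}u\ge-1\quad\Longrightarrow\quad\int_{\mathbb T}e^{-cu}\le C.\tag{B.4}$$
Such functions form a bounded family in $L^1_{\rm loc}(\Omega)$ [13, Theorem 4.1.9]. Near $\mathbb T$, each is therefore the sum of a uniformly bounded harmonic function and the logarithmic potential of a measure of uniformly bounded mass. Jensen's inequality and $\sup_{\xi'}\int_{\mathbb T}|\xi-\xi'|^{-1/2}<\infty$ give (B.4).

We may assume that $t$ is large. Let $n=\lfloor t/\log(1/\rho)\rfloor$ and $Q=\Pi_{\le n}Y$. Since $t\le K$,
$$\|Y-Q\|^2\le(A+1)e^{-t},\qquad\|\Pi_{\ge\ell}Q\|^2\le(A+1)\rho^\ell\quad\text{for all }\ell.$$
By Chebyshev's inequality, it suffices to bound $\mathbb P(|Q|\le2e^{-t/4})$.

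Let $Z,Z'$ be independent copies of the Gaussian sequence. Then
$$H(e^{i\theta})=Q(Z\cos\theta+Z'\sin\theta)=\sum_{|\ell|\le n}H_\ell e^{i\ell\theta}$$
is a trigonometric polynomial. Only Hermite degrees at least $|\ell|$ contribute to $H_\ell$, so $\mathbb E|H_\ell|^2\le(A+1)\rho^{|\ell|}$. Viewing $H$ as a Laurent polynomial, we get $\mathbb E\sup_\Omega|H|\le C$. Hence $\sup_\Omega|H|\le e^{\sqrt t}$ outside an event of probability $Ce^{-\sqrt t}$.

If this bound holds and $\max_{\mathbb T}|H|\ge a/2$, apply (B.4) to $u=(\log|H|-\sqrt t)/(2\sqrt t)$. It shows that $\{|H|\le2e^{-t/4}\}$ has measure at most $Ce^{-c\sqrt t}$ in $\mathbb T$.

For each $\xi\in\mathbb T$, the variables $H(\xi)$ and $H(i\xi)$ are independent copies of $Q$. Averaging over $\xi$ yields
$$\mathbb P(|Q|\le2e^{-t/4})\;\mathbb P(|Q|\ge a/2)\le Ce^{-c\sqrt t}.$$
By the Paley–Zygmund inequality, the second factor is at least $a^2/(4A+4)$. $\square$

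### B.3 Proof of Lemma 3

Let $Y=V(0,0,n)$, so that $\mathbb EY=1$. Write $(1-u^2)^{-n/2}=\sum_\ell\beta_\ell u^\ell$, where $\beta_\ell\ge0$. By (B.2),
$$\mathbb E[Y\,T_\sigma Y]=\iint(1-\sigma^2r^2)^{-n/2}d\nu\,d\nu,\qquad\text{so}\qquad\|\Pi_\ell Y\|^2\le\beta_\ell\iint|R|^\ell d\nu\,d\nu .$$
By (B.1), we can fix $\rho<1$ such that the region $|R|>\rho$ contributes at most $e^{-N}$ to the sum over $\ell$, for large $N$.

Fix $d<d'<d''<2$. Choose $\gamma\in(1,1/\rho)$ so close to $1$ that $(1-\gamma^2u^2)^{d'}\ge(1-u^2)^{d''}$ on $[0,\rho]$. For large $N$, (B.1) gives
$$\|\Pi_{\ge\ell}Y\|^2\le\gamma^{-\ell}\iint(1-|R|^2)^{-d''N/2}d\nu\,d\nu+e^{-N}\le C\gamma^{-\ell}+e^{-N}.$$
Apply Lemma 2 with $K=N$ and $t=\min(\varepsilon,1)N$. $\square$

### B.4 Proof of Lemma 4

Write $\mathbb E_u$ for expectation with the parameters $u=(u_p)$ fixed. Given $u$, the variance of $h(x)$ is at most $6s^2$.

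**Step 1: tails.** The integral that defines diffuseness for $G^h$ is a quotient. Its numerator has mean at most $e^{12s^2-3N}$. Its denominator is at least $\exp(2\int h\,dG)$. Outside an event of probability $e^{-N/2}$, the numerator is at most $e^{-2N}$ and the denominator is at least $e^{-N}$, so $G^h$ is $(\rho,N)$-diffuse.

For such $h$, (B.3) gives the following bound in the new pattern:
$$\|\Pi_{\ge\ell}Y_j\|^2\le\Big\langle\frac{|R|^\ell}{1-|R|}\Big\rangle\le\frac{\rho^\ell}{1-\rho}+e^{-N}.$$
The mean of $Y_j$ lies in $[\mathbb Ew(g),1]$, so Lemma 2 applies with $K=N$. Since $L_j\ge-N$ and $(L_j)_+^2\le Y_j$, the first two assertions follow, uniformly in $u$.

**Step 2: concentration of the perturbation.** Realize $h_1$ as $\sqrt2\operatorname{Re}(x^\dagger z^0)$ for an extra pattern $z^0$, and put $\tilde h=\sqrt2\operatorname{Im}(x^\dagger z^0)$. Then $\mathbb E\,\tilde h(x)h_1(x')=\eta$. We claim that for each $U\in\{\tilde h,h_0,h_1,\dots\}$,
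$$\mathbb E\big\langle|U-\mathbb E_u\langle U\rangle|\big\rangle\le C_U\sqrt s,\qquad\text{and that}\quad\mathbb E_u\langle\tilde h\rangle=0.\tag{B.5}$$

Let $\Lambda(t)=\log\int e^{h+tU}dG$ and $\psi=\mathbb E_u\Lambda$, so that $\psi'(0)=\mathbb E_u\langle U\rangle$. The Gaussian Poincaré inequality gives $\mathbb E_u|\Lambda(t)-\psi(t)|\le Cs$ for $|t|\le s$. For $0<t\le s$, Jensen's inequality and the convexity of $\psi$ give
$$\begin{aligned}t\,\mathbb E_u\langle|U-\psi'(0)|\rangle&\le\log2+\sum_\pm\mathbb E_u|\Lambda(\pm t)-\Lambda(0)\mp t\psi'(0)|\\&\le Cs+\psi(t)+\psi(-t)-2\psi(0).\end{aligned}$$

Let $\psi_p(v)$ denote $\mathbb E_u\log\int e^hdG$ as a function of the coefficient $v$ of $h_p$. It is convex, and integration by parts gives $|\psi_p'(v)|\le2|v|$.

- If $U=h_p$, then $\psi(t)=\psi_p(v+t)$. The second difference, averaged over $v\in2^{-p}s[1,2]$, is at most $C_pt^2$.
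- If $U=\tilde h$, phase invariance of $z^0$ gives $\psi(t)=\psi_1(\sqrt{v^2+t^2})$. So $\psi'(0)=0$, and the second difference is at most $2t^2$.

Taking $t=\sqrt s$ proves (B.5).

**Step 3: limiting overlaps are real.** Suppose that the third assertion fails by $2\varepsilon$ along a sequence of measures $G_N$. By Step 1, $\sum_jb_j\mathbb E_uL_j$ is bounded. It is therefore at most $m-\varepsilon$ on a set of $u$ whose probability is bounded below. By (B.5) and a diagonal argument, we can choose $u=u^N$ in that set such that $\mathbb E_u\langle|U-\mathbb E_u\langle U\rangle|\rangle=o(s)$ for every $U$.

Pass to a subsequence along which the overlap array $(R_{ab})$ of samples from $G^h$ converges in law. By Step 1, the limit has $|R_{12}|\le\rho$.

Integrating by parts in $\mathbb E_u\langle\phi\,h_p(x^1)\rangle$ gives (3.2) in the limit, for $K=r^p$ and for $K=|R|^2$. Here $\phi$ may depend on the complex overlaps. Subtracting gives (3.2) for $K=\eta^2$, and we take $n=2$ and $\phi=\eta_{12}^2$. We also integrate by parts in $\mathbb E_u\langle\eta_{12}\tilde h(x^1)\rangle$. The two results are
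$$2\,\mathbb E\eta_{12}^2\eta_{13}^2=(\mathbb E\eta_{12}^2)^2+\mathbb E\eta_{12}^4,\qquad\mathbb E\eta_{12}^2=2\,\mathbb E\eta_{12}\eta_{13}.$$

Since $\eta$ is antisymmetric, the second identity says that $\mathbb E(\eta_{12}+\eta_{23}+\eta_{31})^2=0$. Three numbers with sum zero satisfy $a^4+b^4+c^4=2(a^2b^2+b^2c^2+c^2a^2)$. Hence $\mathbb E\eta_{12}^4=2\,\mathbb E\eta_{12}^2\eta_{13}^2$, and the first identity forces $\eta_{12}=0$.

By (F1), the limiting array is thus a limit of cascade arrays with overlaps in $[0,\rho]$. Let $\zeta_i$ be their order parameters.

**Step 4: the value on a cascade.** Take a cascade with order parameter $\zeta$ and largest overlap $q\le\rho$. Let $Z(\gamma)\in\mathbb R^2$ consist of two independent copies of its Gaussian field. Put
$$Y_j^\zeta=\sum_\gamma v_\gamma\,\mathbb E_{g'}f_j\big(Z(\gamma)+\sqrt{1-q}\,g'\big),\qquad g'\sim\mathcal N(0,I_2),$$
where the inner average is taken in the limit $\tau\to0$. By (F1), the recursion (3.1) computes $\mathbb E\log Y_j^\zeta$. It is additive over the two independent coordinates.

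The factor $w$ contributes $\mathcal P(\zeta)$. For the factor $\sqrt{2\pi}\,\delta$, the recursion is solved on $[0,q]$ by
$$\varphi(t,y)=-\frac{y^2}{2\chi(t)}-\frac12\log(1-q)-\frac12\int_t^q\frac{dt'}{\chi(t')}.$$
Indeed, this has the correct value at $t=q$ and satisfies $2\varphi_t+\varphi_{yy}+\zeta\varphi_y^2=0$. Its value at $(0,0)$ is $-\mathcal S(\zeta)$. Therefore $\mathbb E\log Y_j^\zeta=\mathcal P_j(\zeta)$ for all three types.

**Step 5: passage to the limit.** Fix $\beta,\sigma\in(0,1)$. The tail bound in Step 1 gives $\mathbb E_u|L_j-\log(\beta+Y_j)|\le\vartheta(\beta)+o(1)$, where $\vartheta(\beta)\to0$ as $\beta\to0$. Bounding $\|Y_j-T_\sigma Y_j\|$ by (B.3), we obtain
$$\big|\mathbb E_uL_j-\mathbb E_u\log(\beta+T_\sigma Y_j)\big|\le\vartheta(\beta)+\frac1\beta\Big(\sum_\ell(1-\sigma^\ell)^2\rho^\ell\Big)^{1/2}+o(1).\tag{B.6}$$
Given the cascade weights, $\|\Pi_\ell Y_j^\zeta\|^2\le\rho^\ell$. So Lemma 2 applies to $Y_j^\zeta$ for every $K$, and (B.6) also holds for $\log Y_j^\zeta$, uniformly in $\zeta$.

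Now $T_\sigma Y_j=\langle T_\sigma f_j\rangle$. By (B.2), $T_\sigma f_j$ is bounded and continuous, and converges uniformly as $\tau\to0$. Approximate $\log(\beta+\cdot)$ uniformly by polynomials on the relevant bounded interval. The $n$th moment of $T_\sigma Y_j$ is the expectation of a continuous function of the overlaps of $n$ samples. At $\tau=0$, the same function gives the $n$th moment of $T_\sigma Y_j^\zeta$. Hence
$$\lim_N\mathbb E_u\log(\beta+T_\sigma Y_j)=\lim_i\mathbb E\log(\beta+T_\sigma Y_j^{\zeta_i}).$$
Let $\sigma\to1$ and then $\beta\to0$. This gives
$$\lim_N\sum_jb_j\mathbb E_uL_j=\lim_i\sum_jb_j\mathcal P_j(\zeta_i)\ge m,$$
which contradicts the choice of $u^N$. $\square$

### B.5 Proof of Proposition 1

Choose $\tau=\tau_N\to0$ such that $\|V_\tau-V\|\le e^{-N^2}$ at both $\mathbf n$ and $\mathbf n'$. Fix $d<2$ larger than both $a_2+a_3$ and $a'_2+a'_3$. Call a count vector $\mathbf k$ *admissible* if $k_2+k_3\le dN$.

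Let $\theta$ be smooth and nondecreasing, equal to $0$ below $v-2\varepsilon/3$ and to $1$ above $v-\varepsilon/3$. Put $W(\mathbf k)=N^{-1}\log V_\tau(\mathbf k)$. Define $W^h(\mathbf k)$ in the same way with $e^hd\nu$ in place of $d\nu$. Set
$$\Xi_t(\mathbf k)=\mathbb E\,\theta\big(W^h(\mathbf k)-mt\big),\qquad0\le t\le1 .$$
When $V_\tau(\mathbf k)>0$, let $G$ be the probability measure obtained by weighting $\nu$ with all the factors. Given the patterns, $W^h-W=N^{-1}\log\int e^hdG$ has $L^2$ norm $O(s^2/N)$. When $V_\tau(\mathbf k)=0$, both quantities are $-\infty$ and remain so when factors are added.

**Adding one constraint.** Let $\mathbf k$ be admissible and put $M=|v|+|m|+\varepsilon+2$. By (B.1) and (B.2), we can fix $\rho<1$ such that, for large $N$,
$$\mathbb E\Big[V_\tau(\mathbf k)^2\iint\frac{\mathbf 1\{|R|>\rho\}}{1-|R|}dG\,dG\Big]\le2\iint_{|R|>\rho}(1-|R|^2)^{-1-dN/2}d\nu\,d\nu\le e^{-(2M+4)N}.$$
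Let $\mathcal E$ be the event that $W\ge-M$ and $G$ is $(\rho,3N)$-diffuse. There are three cases.

- The event $\{W\ge-M\}\setminus\mathcal E$ has probability at most $e^{-N}$, by Markov's inequality.
- On $\{W<-M\}$ we have $\theta'(W-mt)=0$. The values of $\theta$ before and after adding a factor also vanish, unless $W^h(\mathbf k)$ or $W^h(\mathbf k+e_j)$ exceeds $W+1$. This has conditional probability at most $2e^{3s^2-N}$.
- On $\mathcal E$ we have $W^h(\mathbf k+e_j)=W^h(\mathbf k)+N^{-1}\log Y_j$, and Lemma 4 applies conditionally on the old patterns.

In the last case, replace $\log Y_j$ by $L_j$ and apply Taylor's formula. The first two bounds of Lemma 4 give, uniformly in $t$ and admissible $\mathbf k$,
$$N\big(\Xi_t(\mathbf k+e_j)-\Xi_t(\mathbf k)\big)=\mathbb E\big[\mathbf 1_{\mathcal E}\,\theta'(W-mt)\,L_j\big]+o(1)=O(1).\tag{B.7}$$
Similarly, $\partial_t\Xi_t(\mathbf k)=-m\,\mathbb E[\mathbf 1_{\mathcal E}\theta'(W-mt)]+o(1)$. The factor $\mathbf 1_{\mathcal E}\theta'(W-mt)$ is nonnegative and depends only on the old patterns. So the third bound of Lemma 4 gives
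$$\partial_t\Xi_t(\mathbf k)+N\sum_jb_j\big(\Xi_t(\mathbf k+e_j)-\Xi_t(\mathbf k)\big)\ge-o(1).\tag{B.8}$$

**Interpolation.** Let $\mathbf k(t)$ have independent Poisson coordinates with means $N(a_j+tb_j)$. It is admissible outside an event of exponentially small probability, uniformly in $t$. The derivative of $\mathbb E\,\Xi_t(\mathbf k(t))$ is the expectation of the left side of (B.8), which is always $O(N)$. Therefore
$$\mathbb E\,\Xi_1(\mathbf k(1))\ge\mathbb E\,\Xi_0(\mathbf k(0))-o(1).$$

The vectors $\mathbf k(0)$ and $\mathbf k(1)$ are at expected distance $o(N)$ from $\mathbf n$ and $\mathbf n'$. Two admissible vectors are joined by an admissible path through their coordinatewise minimum. So (B.7) yields $\Xi_1(\mathbf n')\ge\Xi_0(\mathbf n)-o(1)$.

Removing $h$ changes each side by $o(1)$. The definition of $\theta$ now gives the claim, and its slack of $\varepsilon/3$ absorbs the replacement of $V_\tau$ by $V$. $\square$

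### B.6 Proof of Proposition 2

Let $\zeta_q=\mathbf 1_{[q,1]}$, so that $\chi_q(t)=1-\max(t,q)$. The expression in braces is $a\mathcal P(\zeta_q)+\mathcal S(\zeta_q)$. As $q\to1$ it equals $(1-ac_\kappa+o(1))/(2-2q)$. Thus $F(a)=-\infty$ if $ac_\kappa>1$.

Now let $0<ac_\kappa<1$. We find a $q$ for which $\zeta_q$ is a global minimizer.

**Choice of $q$.** The inverse Mills ratio $A(\xi)=\Phi'(\xi)/\Phi(-\xi)$ satisfies $A'=A(A-\xi)\in(0,1)$ and $\xi_+\le A\le\xi_++1$. Put $\xi=(k-\sqrt q\,g)/\sqrt{1-q}$. By the intermediate value theorem, some $q\in(0,1)$ satisfies
$$q=a(1-q)\,\mathbb EA(\xi)^2 .$$
Gaussian integration by parts gives
$$\frac{\mathbb EA'(\xi)}{1-q}=\mathbb EA(\xi)^2-\frac{k}{\sqrt{1-q}}\,\mathbb EA(\xi).$$
Since $k\ge0$, it follows that $a\,\mathbb EA'(\xi)\le q$.

**The control for $\zeta_q$.** Let $\varphi$ solve (3.1) for $\zeta_q$. Define
$$dY_t=\zeta_q(t)v_t\,dt+dB_t,\qquad Y_0=0,\qquad v_t=\varphi_y(t,Y_t),\qquad\beta_t=-\chi_q(t)\varphi_{yy}(t,Y_t).$$
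After time $q$, $Y$ is Brownian motion conditioned on $Y_1\ge k$. Itô's formula and $\varphi\le0$ give
$$\tfrac12\,\mathbb E\int_0^1\zeta_qv^2\le-\mathcal P(\zeta_q),\qquad dv=-\frac{\beta}{\chi_q}\,dB.$$

The process $\beta$ lies in $(0,1)$. It is a martingale up to time $q$, and afterwards has drift $(\beta^2-\beta)/(1-t)\le0$. Also $\beta_q$ has the law of $A'(\xi)$. So $e(t)=a\,\mathbb E\beta_t^2$ satisfies $e\le q<1$. With $e_*=a(1-q)^2v_0^2$, the Itô isometry gives
$$e_*+\int_0^qe\,dt=a(1-q)^2\,\mathbb Ev_q^2=q.\tag{B.9}$$

**A control for any $\zeta$.** Set
$$U_t=\frac{(1-q)v_0}{\chi(0)}-\int_0^t\frac{\beta}{\chi}\,dB,$$
which equals $v_t$ when $\zeta=\zeta_q$. For $t<1$, integration by parts gives
$$\int_0^t\zeta U+\chi(t)U_t=(1-q)v_0-\int_0^t\beta\,dB,\qquad a\,\mathbb E\Big[\int_0^t\zeta U^2+\chi(t)U_t^2\Big]=\frac{e_*}{\chi(0)}+\int_0^t\frac e\chi .$$
Near $t=1$ we have $\chi=\chi_q=1-t$, so $U_t-v_t$ and $\mathbb EU_t^2-\mathbb Ev_t^2$ are constant there. Subtract the identities for $\zeta_q$ and let $t\to1$. With $Q=1/\chi-1/\chi_q$, we get
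$$B_1+\int_0^1\zeta U=Y_1\ge k,\qquad a\,\mathbb E\int_0^1(\zeta U^2-\zeta_qv^2)=e_*Q(0)+\int_0^1eQ .$$

Apply (F2) to smooth $w_i\downarrow w$ that equal $1$ on $[k,\infty)$. In the limit, $\mathcal P(\zeta)\ge-\frac12\mathbb E\int\zeta U^2$. Also $\mathcal S(\zeta)-\mathcal S(\zeta_q)=\frac12\int Q$. Combining these with (B.9),
$$[a\mathcal P+\mathcal S](\zeta)-[a\mathcal P+\mathcal S](\zeta_q)\ge\frac12\int_0^q(1-e)\big(Q-Q(0)\big)+\frac12\int_q^1(1-e)\,Q .$$
The function $Q$ is nondecreasing on $[0,q]$ and nonnegative on $[q,1)$, so the right side is nonnegative. $\square$

## Appendix C. Proof of Theorem 2

We bound the Gaussian width of $X$ by the Jacobian argument of Heintze and Karcher [12]. Let $Z$ be standard Gaussian in $\mathbb R^{2D}$, and let $M$ be the maximum of $Z\cdot x$ over unit $x\in X$. If $x$ is a point of $X$ nearest to $Z$, then $|x|=M$.

Almost surely, $x$ is a regular point. To see this, note that the tangent cone of $X$ at $x$ is a complex cone of dimension $N$ [4, §8]. Minimality makes $Z-x$ orthogonal to it, so $Z-x$ lies in a space of real dimension at most $2D-2N$. The singular points have real dimension at most $2N-2$. Hence the semialgebraic set of $Z$ with a singular nearest point has dimension less than $2D$.

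Thus $Z=x+u$ with $u$ normal to $X$ at $x$. Minimality also gives $I-A_u\succeq0$, where $A_u$ is the shape operator. Complex submanifolds have $\operatorname{tr}A_u=0$. By the arithmetic–geometric mean inequality, the Jacobian $\det(I-A_u)$ of $(x,u)\mapsto x+u$ is at most $1$ at such pairs.

Since $X$ is a cone, $|Z|^2=|x|^2+|u|^2$. Its volume in the unit ball is $\deg X$ times that of $\mathbb C^N$. For $t\ge0$, the area formula gives
$$\mathbb P(M\ge\sqrt{2N}+t)\le\int_{X\cap\{|x|\ge\sqrt{2N}+t\}}\frac{e^{-|x|^2/2}}{(2\pi)^N}\le\deg X\cdot e^{-t^2/2}.$$
Therefore $\mathbb EM\le\sqrt{2N}+\sqrt{2\log\deg X}+2$.

We finish as in [22]. Let
$$H=\min_{x\in X,\,|x|=1}\ \max_{b\in\mathbb R_+^P,\,|b|=1}\ \sum_{\mu\le P}b_\mu\big(k-y_1^\mu(x)\big).$$
Gordon's inequality [8] gives, for independent standard normals $g_\mu$,
$$\mathbb EH\ge\mathbb E\max_b\sum_\mu b_\mu(k+g_\mu)-\mathbb EM\ge\sqrt N\big(\sqrt{c_\kappa\alpha}-\sqrt2(1+\sqrt\lambda)-o(1)\big).$$
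The variable $H$ is $1$-Lipschitz in the standard Gaussian coordinates. Under the stated condition on $\alpha$, it is therefore positive with high probability, and then every unit $x\in X$ violates a constraint.

For $\kappa\ge0$, Proposition 2 gives $\alpha_c^*=2/c_\kappa$, so this proves the last inequality in the chain. The first two are Theorem 1(i) and (ii), since $\alpha_c^*=(1+a_*)\alpha_r^*$. $\square$
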